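\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\NIG}{\operatorname{NIG}}
\newcommand{\IG}{\operatorname{InvGamma}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\Uepi}{U_{\mathrm{epi}}}
\newcommand{\Uvar}{U_{\mathrm{var}}}
\newcommand{\Rcan}{\mathcal{R}_{\mathrm{can}}}
\newcommand{\Amp}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{Decoded Uncertainty in the Evidential Variational Autoencoder
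and the Maximal Correlation of Student--$t$ Vectors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A normal--inverse-gamma (NIG) hierarchy with parameters $(\gamma,\nu,\alpha,\beta)$ divides the variance of a latent variable $z$ into epistemic and conditional parts in the ratio $1/\nu$. Wang showed that the variational objective selects $\nu$ canonically and that the prior puts a ceiling on this ratio. What one observes, however, is a decoded quantity $f(z)$. We determine the largest epistemic share of variance that any decoder can produce, for all parameter values and any number of latent coordinates. For one coordinate with $\alpha\ge2$, it is
\[
\max\Bigl\{r,\;r^2+\frac{1-r^2}{2\alpha-1}\Bigr\},\qquad r=\frac1{1+\nu}.
\]
In this range the latent ratio bounds every decoded ratio exactly when $\nu\le2\alpha-3$. We also find the sharp replacement for the ceiling. For priors with $\alpha_0\ge2$, the latent bound holds at all stationary points of all coordinatewise convex reconstruction losses of quadratic growth if and only if Wang's gauge parameter $\rho_0$ is at least the prior latent variance.

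The main step is a formula for the maximal correlation between two blocks of an arbitrary multivariate Student--$t$ vector. Above four degrees of freedom, linear or quadratic functions are optimal. At or below four, the quadratic term is replaced by a Gaussian correlation of homogeneous functions, which is hypergeometric in the bivariate case.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Evidential models predict a distribution over the mean and variance of a Gaussian and read uncertainty from the resulting variance decomposition \citep{amini}. The evidential variational autoencoder (ELVAE) does this at each latent coordinate and uses the epistemic-to-conditional ratio $1/\nu$ to score the sensitivity of generated outputs \citep{elvae}. Wang \citep{wang} showed that reconstruction cannot identify this ratio and that the KL regularizer selects a canonical value for it. That value is an increasing function of a score $T$, it lies below a prior-determined ceiling $M_0$, and it depends on a gauge parameter $\rho_0$ that the prior marginal law leaves free.

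These statements concern $z$ itself. Do they constrain the uncertainty of a decoded image, or of a classifier applied to it? If $\sigma^2$ were deterministic, they would: by the Gaussian theorem of Gebelein and Lancaster \citep{gebelein,lancaster}, no function of $z$ could have a larger epistemic share than $z$. For the NIG hierarchy the answer changes at a sharp threshold. This question differs from the known criticisms of evidential learning, which ask whether a loss identifies or calibrates the hierarchy \citep{bengs,meinert,shen}. It remains even when all four parameters are known.

The quantity we need is the maximal correlation of a Student--$t$ pair. Few maximal correlations are known exactly; see \citep{changchen} for a recent account. Linear regressions do not force the maximal and ordinary correlations to agree \citep{dks}. The usual method expands in orthogonal polynomials \citep{lancaster,dksc,papadatos}, and it needs all moments and a complete polynomial system. A Student law has neither. The closest result we know is that of Chang and Chen \citep[Theorem~1.3]{changchen} for bivariate stable vectors. It covers the bivariate Cauchy law, which is the case of one degree of freedom, and gives lower bounds in stable domains of attraction. To our knowledge, the exact value was not known for any other finite number of degrees of freedom.

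We obtain (1) the maximal correlation of Student--$t$ blocks for all dimensions, scale matrices and degrees of freedom; (2) the sharp bound on the decoded epistemic share of an ELVAE state; (3) the threshold $\nu=2\alpha-3$ and the exact amplification beyond it; (4) the decoded counterpart of $M_0$; and (5) a necessary and sufficient condition on $\rho_0$ for convex reconstruction losses to keep all stationary states within the threshold. The proofs are in the appendices.

\section{Decoded Allocation as a Correlation Problem}
\label{sec:setup}

Fix an input. Each of $d$ independent latent coordinates follows the hierarchy
\begin{equation}
\sigma^2\sim\IG(\alpha,\beta),\qquad
\mu\mid\sigma^2\sim\Normal(\gamma,\sigma^2/\nu),\qquad
z\mid\mu,\sigma^2\sim\Normal(\mu,\sigma^2),
\label{eq:hierarchy}
\end{equation}
with its own parameters $\gamma\in\R$ and $\nu,\alpha,\beta>0$. We write the coordinate index $k$ only when needed. Put
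\[
c=\beta\Bigl(1+\frac1\nu\Bigr),\qquad r=\frac1{1+\nu}.
\]
The law of $z$ depends only on the quotient state $(\gamma,\alpha,c)$.

We use the following facts from \citep{wang}. Let $p_0=\NIG(\gamma_0,\nu_0,\alpha_0,\beta_0)$ be the prior, shared by all coordinates, and set
\[
\rho_0=\frac{2\beta_0}{\nu_0},\qquad
T=\frac{c}{\alpha[(\gamma-\gamma_0)^2+\rho_0]}.
\]
At a fixed quotient state, the KL divergence to $p_0$ has a unique minimizer $\nu_\can$, with minimum value $\Rcan(\gamma,\alpha,c)$. The minimizer is analytic in the quotient state and is the positive solution of
\begin{equation}
\nu+\frac{2\alpha_0\nu}{1+\nu}=\nu_0\Bigl(1+\frac1T\Bigr).
\label{eq:section}
\end{equation}
Thus $1/\nu_\can=g(T)$ for an increasing bijection $g:(0,\infty)\to(0,M_0)$, where $1/\nu_0<M_0<\infty$. A state with $\nu=\nu_\can$ is called \emph{canonical}.

By a \emph{decoder} we mean any measurable $f:\R^d\to\R^n$ such that $f(\bm z)$ is square integrable and not almost surely constant. It need not be the map used in training. The law of total variance gives the standard decomposition \citep{depeweg}
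\[
\Uepi(f)=\tr\Cov\bigl(\E[f(\bm z)\mid\bm\mu,\bm\sigma^2]\bigr),\qquad
\Uvar(f)=\E\,\tr\Cov\bigl(f(\bm z)\mid\bm\mu,\bm\sigma^2\bigr).
\]
The \emph{decoded epistemic share} is
\[
\eta(f)=\frac{\Uepi(f)}{\Uepi(f)+\Uvar(f)}.
\]
For $f(\bm z)=z_k$ and $\alpha_k>1$, these are the latent quantities of \citep{wang}: the ratio is $1/\nu_k$ and the share is $r_k$.

The \emph{maximal correlation} $\mc(X,Y)$ is the supremum of the correlation of $f(X)$ and $h(Y)$ over nonconstant square-integrable real functions $f,h$.

\begin{proposition}[Two-draw representation]
\label{prop:replica}
Let $\bm z,\bm z'$ be conditionally independent draws given $(\bm\mu,\bm\sigma^2)$. Then
\[
\sup_f\eta(f)=\max_k\mc(z_k,z_k').
\]
Each pair $(z_k,z_k')$ is bivariate Student--$t$ with $2\alpha_k$ degrees of freedom and correlation parameter $r_k$.
\end{proposition}

This reduction uses only standard facts; see Appendix~\ref{app:decoded}. The work lies in evaluating its right-hand side.

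\section{Maximal Correlation and the Sharp Allocation Bound}
\label{sec:main}

Invertible affine maps of the two blocks preserve maximal correlation. After such maps, every nondegenerate Student--$t$ vector in $\R^p\times\R^q$ with $2\alpha$ degrees of freedom has the form
\begin{equation}
(X,Y)=\frac{(N_1,N_2)}{\sqrt W},\qquad W\sim\chi^2_{2\alpha}.
\label{eq:student}
\end{equation}
Here $(N_1,N_2)$ is jointly Gaussian and independent of $W$, and each block is standard normal. The $q\times p$ matrix $R=\E[N_2N_1^\top]$ is rectangular diagonal, with entries $1>s_1\ge s_2\ge\dots\ge0$.

Two constants enter the answer. The first is
\begin{equation}
\Theta_\alpha(R)=\sup_{u,v}
\frac{\E[u(N_1)v(N_2)]}{\sqrt{\E[u(N_1)^2]\,\E[v(N_2)^2]}},
\label{eq:Theta}
\end{equation}
where $u,v$ range over nonzero square-integrable functions that are homogeneous of degree $\alpha$, meaning $u(tx)=t^\alpha u(x)$ for $t>0$. For the second, let $\alpha\ge2$ and $\varepsilon=1/(2\alpha-2)$. Write $J_{qp}$ for the $q\times p$ matrix of ones and $R\circ R$ for the entrywise square. Define the spectral norm
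\begin{equation}
Q_\alpha(R)=\bigl\|(I_q+\varepsilon J_{qq})^{-1/2}
(R\circ R+\varepsilon J_{qp})(I_p+\varepsilon J_{pp})^{-1/2}\bigr\|.
\label{eq:Q}
\end{equation}

\begin{theorem}[Maximal correlation of Student--$t$ blocks]
\label{thm:student}
For all $p,q\ge1$ and $\alpha>0$,
\begin{equation}
\boxed{
\mc(X,Y)=
\begin{cases}
\Theta_\alpha(R),&0<\alpha\le1,\\
\max\{s_1,\Theta_\alpha(R)\},&1<\alpha\le2,\\
\max\{s_1,Q_\alpha(R)\},&\alpha>2.
\end{cases}}
\label{eq:mc}
\end{equation}
For $\alpha>2$, the supremum is attained by two linear forms or by two quadratic forms. For every $\alpha>0$, the supremum restricted to functions orthogonal to all polynomials of degree less than $\alpha$ equals $\Theta_\alpha(R)$.
\end{theorem}

The proof occupies Appendices~\ref{app:contraction} and~\ref{app:student}. It writes conditional expectation as an average over random affine maps. After a Taylor polynomial is subtracted, the iterates of a test function are controlled by a single moment of a random matrix product. No complete system of eigenfunctions is needed.

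\begin{remark}[Related ideas]
Moments of random matrix products govern affine recursions in the work of Kesten \citep{kesten}; see also \citep{df}. Passing from decay on a dense class to a spectral bound is a standard use of reversibility, as in \citep{hsv}. Finitely many polynomial modes followed by continuous spectrum also occur for the linearized fast diffusion operator, whose equilibrium is a Student law \citep{dm}.
\end{remark}

For scalar blocks, \eqref{eq:Theta} reduces to an absolute Gaussian moment, whose closed form goes back to Nabeya \citep{nabeya}:
\begin{equation}
\Theta_\alpha(r)=\frac{\E|N_1N_2|^\alpha}{\E|N_1|^{2\alpha}}
=\frac{\Gamma(\frac{\alpha+1}2)^2}{\sqrt\pi\,\Gamma(\alpha+\frac12)}\;
{}_2F_1\Bigl(-\frac\alpha2,-\frac\alpha2;\frac12;r^2\Bigr).
\label{eq:hyper}
\end{equation}
In particular,
\[
\Theta_1(r)=\frac2\pi\bigl(\sqrt{1-r^2}+r\arcsin r\bigr),\qquad
\Theta_2(r)=\frac{1+2r^2}3.
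\]

\begin{theorem}[Sharp decoded allocation]
\label{thm:decoded}
Define
\begin{equation}
\Lambda(\alpha,r)=
\begin{cases}
\Theta_\alpha(r),&0<\alpha\le1,\\
\max\{r,\Theta_\alpha(r)\},&1<\alpha\le2,\\[2pt]
\max\Bigl\{r,\;r^2+\dfrac{1-r^2}{2\alpha-1}\Bigr\},&\alpha\ge2.
\end{cases}
\label{eq:Lambda}
\end{equation}
For every state of the hierarchy \eqref{eq:hierarchy},
\begin{equation}
\boxed{\sup_f\eta(f)=\max_k\Lambda(\alpha_k,r_k).}
\label{eq:sharp}
\end{equation}
Every value strictly between zero and this supremum is attained by a bounded smooth scalar decoder. If a maximizing coordinate has $\alpha_k>2$, the supremum is attained by $z_k$ or by $(z_k-\gamma_k)^2$.
\end{theorem}

\section{Structural Consequences}
\label{sec:consequences}

\subsection{When the latent ratio is a bound}

For one coordinate, define the \emph{amplification factor}
\[
\Amp(\alpha,\nu)=\sup_f\frac{\Uepi(f)/\Uvar(f)}{1/\nu}.
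\]

\begin{corollary}[Exact threshold]
\label{cor:threshold}
For $\alpha\ge2$,
\begin{equation}
\boxed{\Amp(\alpha,\nu)=1+\frac{(1+\nu)\,(\nu+3-2\alpha)_+}{(2+\nu)(2\alpha-2)}.}
\label{eq:amp}
\end{equation}
Hence $1/\nu$ bounds every decoded ratio if and only if $\nu\le2\alpha-3$. For a canonical state, this condition is
\begin{equation}
\nu_0\Bigl(1+\frac1T\Bigr)\le\frac{(2\alpha-3)(\alpha+\alpha_0-1)}{\alpha-1}.
\label{eq:Tthreshold}
\end{equation}
\end{corollary}

At fixed $\alpha$, the bound therefore fails for the states that $T$ ranks as most certain. As $T\downarrow0$, the latent ratio tends to zero, while the largest decoded ratio tends to $1/(2\alpha-2)$. At $\alpha=3$ and $\nu=100$, for example, the two ratios are $0.01$ and about $0.25$.

\begin{remark}[The threshold is the standard conjugate family]
Write $w=1/\sigma^2$. The Diaconis--Ylvisaker prior \citep{dy} for the statistic $(z,z^2)$, with prior sample size $\nu$, has the power $w^{\nu/2+1}$ in its density with respect to $d\mu\,dw$. The NIG density has $w^{\alpha-1/2}$. These agree exactly when $\nu=2\alpha-3$. There, posterior expectation shrinks $z$ and $z^2$ by the same factor, which explains the tie between the linear and quadratic decoders.
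\end{remark}

\begin{remark}[Two variants]
Amplification persists if only the location is counted as epistemic. The pair $(\mu,z)$ is Student--$t$ with correlation parameter $\sqrt r$, so
\[
\sup_f\frac{\Var(\E[f(z)\mid\mu])}{\Var f(z)}=\Lambda(\alpha,\sqrt r)^2.
\]
For $\alpha\ge2$, this tends to $(2\alpha-1)^{-2}$ as $\nu\to\infty$.

Theorem~\ref{thm:student} also covers $d$ coordinates that share one $\sigma^2$ and one $\nu$. Then $R=rI_d$, and for $\alpha>2$ the largest share is $\max\{r,(r^2+\varepsilon d)/(1+\varepsilon d)\}$. The threshold tightens to $1+\nu\le(2\alpha-2)/d$.
\end{remark}

\subsection{The ceiling after decoding}

\begin{corollary}[Decoded ceiling]
\label{cor:ceiling}
Let $r_*=M_0/(1+M_0)$ be the latent ceiling expressed as a share. The supremum of $\eta(f)$ over all decoders and all canonical states is
\[
\begin{cases}
1&\text{over states with all }\alpha_k>0,\\[2pt]
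\frac2\pi\bigl(\sqrt{1-r_*^2}+r_*\arcsin r_*\bigr)&\text{over states with all }\alpha_k>1,\\[2pt]
\max\{r_*,(1+2r_*^2)/3\}&\text{over states with all }\alpha_k\ge2.
\end{cases}
\]
The middle value lies strictly between $r_*$ and $1$. The last equals $r_*$ if and only if $M_0\ge1$.
\end{corollary}

The implementation in \citep{elvae} enforces $\alpha>1$ and uses the prior $\NIG(0,1,3,1)$. Its latent ratios have the ceiling $M_0=3+\sqrt{10}\approx6.16$. The sharp ceiling on its decoded ratios, over canonical states, is about $8.25$.

\subsection{Stationary states and the prior gauge}

Amplification is unbounded over the canonical states of every prior. We next ask which of these states the objective can select. For a reconstruction loss $\ell$ and a weight $\lambda>0$, the reduced objective of \citep{wang} at one input is
\[
\mathcal J_3=\E\,\ell(\bm z)+\lambda\sum_k\Rcan(\gamma_k,\alpha_k,c_k),
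\]
which we consider on the region where all $\alpha_k>1$. Call $\ell$ \emph{admissible} if it is convex in each coordinate separately and $0\le\ell(\bm z)\le C\prod_k(1+z_k^2)$ for some $C$. Examples are squared error, absolute error and logistic loss applied to a map that is affine in each coordinate.

\begin{theorem}[Stationary states amplify no more than the prior]
\label{thm:stationary}
Let $\alpha_0\ge2$, let $\ell$ be admissible, and let $\lambda>0$. At every stationary point of $\mathcal J_3$, each coordinate satisfies
\begin{equation}
0\le\nu_\can-\nu_0\le2(\alpha-\alpha_0)
\label{eq:cone}
\end{equation}
and
\begin{equation}
\Amp(\alpha,\nu_\can)\le\Amp(\alpha_0,\nu_0).
\label{eq:ampmono}
\end{equation}
\end{theorem}

\begin{corollary}[A criterion for the gauge]
\label{cor:gauge}
For a prior with $\alpha_0\ge2$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\rho_0\ge\Var_{p_0}(z)$.
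\item[(b)] For every admissible loss, every $\lambda>0$ and every stationary point of $\mathcal J_3$,
\[
\sup_f\frac{\Uepi(f)}{\Uvar(f)}=g\Bigl(\max_kT_k\Bigr).
\]
\end{enumerate}
When they hold, this value is at most $1/\nu_0$.
\end{corollary}

Convexity is required only of the training loss; the supremum in (b) runs over all decoders. With the prior marginal law fixed, $\rho_0$ can take any value in $(0,2c_0)$, where $c_0=\beta_0(1+1/\nu_0)$ \citep{wang}. The criterion selects the subinterval $[c_0/(\alpha_0-1),\,2c_0)$. The prior $\NIG(0,1,3,1)$ lies in it, since it has $\rho_0=2$ and unit latent variance.

\begin{remark}[Some hypothesis on the loss is necessary]
\label{rem:necessary}
Take $d=1$. The three partial derivatives of the Student density are linearly independent: the score in $\gamma$ is odd, the score in $c$ is even and bounded, and the score in $\alpha$ is even and unbounded. Hence, at any given state, $\ell\mapsto\nabla_{\gamma,\alpha,c}\E\,\ell(z)$ maps $C_c^\infty(\R)$ onto $\R^3$. After adding a constant to $\ell$, we see that every canonical state is stationary for some bounded, smooth, nonnegative loss.
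\end{remark}

\section{Discussion and Conclusion}
\label{sec:discussion}

The latent ratio $1/\nu$ measures one function of $z$, the identity. For $\alpha>2$, only one other function has to be checked in order to control all decoders, namely the squared displacement $(z-\gamma)^2$. The tail parameter $\alpha$ cancels from the latent ratio, yet it decides which of the two has the larger epistemic share. Combining coordinates nonlinearly adds nothing, so a worst-case guarantee aggregates coordinates by their maximum.

This gives the prior gauge an operational role. Under the hypotheses of Corollary~\ref{cor:gauge}, the inequality $\rho_0\ge\Var_{p_0}(z)$ is exactly what makes the largest latent ratio a sharp bound on every downstream ratio. Outside those hypotheses, \eqref{eq:sharp} can still be evaluated directly from the encoder outputs, whether or not they are canonical.

Theorem~\ref{thm:student} also applies beyond autoencoders. The $L^2$ convergence rate of a two-block Gibbs sampler is the squared maximal correlation of its blocks \citep{lwk}. Formula \eqref{eq:mc} therefore gives that rate for every Student--$t$ target.

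The results have three limitations. The bound \eqref{eq:sharp} is a worst case, and a particular trained decoder may lie far below it. Theorem~\ref{thm:stationary} concerns exact stationary points at one input, and the loss of a general neural decoder need not be admissible. Finally, for vector blocks with $\alpha<2$, the constant $\Theta_\alpha(R)$ is the norm of an integral operator between spheres, for which we do not give a closed form. The ELVAE results need only the scalar case \eqref{eq:hyper}.

\appendix

\section{Random Affine Maps and Contraction Modulo Polynomials}
\label{app:contraction}

Let $(X,Y)$ be as in \eqref{eq:student}. Define $P:L^2(Y)\to L^2(X)$ by $Ph(x)=\E[h(Y)\mid X=x]$. Then $\mc(X,Y)$ is the norm of $P$ on mean-zero functions. Note that $\E|X|^{2s}<\infty$ for $0\le s<\alpha$.

\subsection{The conditional law}

Put $S=(I_q-RR^\top)^{1/2}$, so that $N_2=RN_1+S\xi$ with $\xi$ standard normal and independent of $(N_1,W)$. Given $X=x$, the density of $W$ is proportional to $w^{\alpha+p/2-1}e^{-w(1+|x|^2)/2}$. The conditional law of $Y$ is therefore that of
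\[
Rx+\sqrt{1+|x|^2}\,\frac{S\xi}{\sqrt{W_+}},\qquad W_+\sim\chi^2_{2\alpha+p}.
\]
Let $G$ be an independent $q\times p$ matrix of independent standard normals. Since $Gx+\xi$ has the law of $\sqrt{1+|x|^2}\,\xi$,
\begin{equation}
Ph(x)=\E\,h(Ax+b),\qquad
A=R+\frac{SG}{\sqrt{W_+}},\qquad b=\frac{S\xi}{\sqrt{W_+}}.
\label{eq:affine}
\end{equation}
Exchanging the blocks gives $P^*f(y)=\E f(A'y+b')$. All of $A,b,A',b'$ have finite moments of order $2\alpha$.

The operator $K=PP^*$ is a self-adjoint, positive semidefinite contraction on $L^2(X)$. Composing independent copies of the affine maps gives
\begin{equation}
K^nf(x)=\E f(\Pi_nx+b_n),\qquad \Pi_n=A_n'A_n\cdots A_1'A_1,
\label{eq:iterate}
\end{equation}
where the random pair $(\Pi_n,b_n)$ does not depend on $x$. Put
\[
\phi_{n,s}(x)=\E|\Pi_nx|^s.
\]

\subsection{The contraction lemma}

For an integer $0\le m<\alpha$, let $\Pol_m$ denote the polynomials of degree at most $m$ in either block. By \eqref{eq:affine}, both $P$ and $P^*$ map $\Pol_m$ into $\Pol_m$. Hence both also map $\Pol_m^\perp$ into $\Pol_m^\perp$. Let $\kappa_m$ be the norm of $P$ on $\Pol_m^\perp$. Then $\kappa_0=\mc(X,Y)$, and $\kappa_m^2$ is the norm of $K$ on $\Pol_m^\perp$.

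\begin{lemma}
\label{lem:contraction}
If $m<s\le m+1$ and $s<\alpha$, then
\[
\kappa_m^2\le\limsup_{n\to\infty}\|\phi_{n,s}\|_{L^2(X)}^{1/n}.
\]
\end{lemma}

\begin{proof}
Let $f\in C_c^\infty(\R^p)$. Its derivatives of orders $m$ and $m+1$ are bounded. Taylor's theorem gives, uniformly in $a,v\in\R^p$,
\[
\Bigl|f(a+v)-\sum_{j=0}^m\frac{D^jf(a)[v,\dots,v]}{j!}\Bigr|
\le C_f\min\{|v|^m,|v|^{m+1}\}\le C_f|v|^s.
\]
Substitute $a=b_n$ and $v=\Pi_nx$, and take expectations. The sum becomes a polynomial $\pi_n\in\Pol_m$, whose coefficients are finite because $\E\|\Pi_n\|^m<\infty$. By \eqref{eq:iterate}, $|K^nf-\pi_n|\le C_f\phi_{n,s}$ pointwise.

Let $f^\perp$ be the orthogonal projection of $f$ onto $\Pol_m^\perp$. This projection commutes with $K$ and annihilates $\pi_n$, so
\[
\|K^nf^\perp\|\le C_f\|\phi_{n,s}\|.
\]
Let $t$ exceed the limit superior in the statement, and let $E_t$ be the spectral projection of $K$ onto $[t,\infty)$. Then
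\[
\|E_tf^\perp\|\le t^{-n}\|K^nf^\perp\|\longrightarrow0.
\]
The functions $f^\perp$ are dense in $\Pol_m^\perp$. Thus $E_t$ vanishes on that space, and $\kappa_m^2\le t$.
\end{proof}

\section{Proof of the Student--\texorpdfstring{$t$}{t} Formula}
\label{app:student}

In the first two subsections, $m=\lceil\alpha\rceil-1$, so that $m<\alpha\le m+1$. We show that $\kappa_m=\Theta$, where $\Theta=\Theta_\alpha(R)$. This is the last assertion of Theorem~\ref{thm:student}.

\subsection{Upper bound beyond the polynomials}

Let $\mathcal H_p$ and $\mathcal H_q$ be the Hilbert spaces of homogeneous functions in \eqref{eq:Theta}, with their Gaussian $L^2$ norms. Write $N_1=\sqrt\zeta\,\vartheta$, where $\zeta\sim\chi^2_p$ and $\vartheta$ is independent and uniform on the unit sphere. For $u\in\mathcal H_p$ and $v\in\mathcal H_q$, homogeneity gives
\[
u(N_1)v(N_2)=\zeta^\alpha\,u(\vartheta)\,v\bigl(R\vartheta+S\xi/\sqrt\zeta\bigr).
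\]
Weighting the $\chi^2_p$ law by $\zeta^\alpha$ produces the $\chi^2_{2\alpha+p}$ law of $W_+$. Also, $G\vartheta$ is standard normal for each unit vector $\vartheta$. With $A$ independent of $N_1$, it follows that
\begin{equation}
\E[u(N_1)v(N_2)]
=\E[\zeta^\alpha]\;\E[u(\vartheta)v(A\vartheta)]
=\E[u(N_1)v(AN_1)].
\label{eq:tilt}
\end{equation}
This holds first for nonnegative $u,v$. The left side is finite by Cauchy--Schwarz, so it extends to all $u,v$.

By \eqref{eq:tilt}, the operator $P_0v(x)=\E\,v(Ax)$ maps $\mathcal H_q$ to $\mathcal H_p$ with norm $\Theta$. By symmetry, $P_0'u(y)=\E\,u(A'y)$ has the same norm. Since $\phi_{n,\alpha}=(P_0P_0')^n|\cdot|^\alpha$, cancelling the radial factor in the norms gives
\[
\E[\phi_{n,\alpha}(\vartheta)^2]\le\Theta^{4n}.
\]
Take $m<s<\alpha$. The law of $X$ is rotation invariant, so two applications of Jensen's inequality give
\[
\|\phi_{n,s}\|_{L^2(X)}^2
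=\E|X|^{2s}\;\E[\phi_{n,s}(\vartheta)^2]
\le\E|X|^{2s}\;\E[\phi_{n,\alpha}(\vartheta)^{2s/\alpha}]
\le\E|X|^{2s}\;\Theta^{4ns/\alpha}.
\]
Lemma~\ref{lem:contraction} yields $\kappa_m\le\Theta^{s/\alpha}$. Letting $s\uparrow\alpha$ proves $\kappa_m\le\Theta$.

\subsection{Matching lower bound}

Let $u\in\mathcal H_p$ and $v\in\mathcal H_q$ have unit norm and be bounded on the unit spheres. By density, such pairs suffice in \eqref{eq:Theta}. For $0<s<\alpha$, put
\[
u_s(x)=|x|^{s-\alpha}u(x),\qquad v_s(y)=|y|^{s-\alpha}v(y),\qquad
f_s=\frac{u_s}{\sqrt{\E W^{-s}}},\qquad h_s=\frac{v_s}{\sqrt{\E W^{-s}}}.
\]
By \eqref{eq:student} and dominated convergence, as $s\uparrow\alpha$,
\[
\E[f_s(X)h_s(Y)]=\E[u_s(N_1)v_s(N_2)]\longrightarrow\E[u(N_1)v(N_2)].
\]
In the same way, $\|f_s\|\to1$ and $\|h_s\|\to1$.

For each $\pi\in\Pol_m$ we have, uniformly in $s$,
\[
\E|u_s(X)\pi(X)|\le C\,\E(1+|X|)^{\alpha+m}<\infty,
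\]
because $\alpha+m<2\alpha$. On the other hand, $\E W^{-s}\to\infty$. The projection of $f_s$ onto the finite-dimensional space $\Pol_m$ therefore tends to zero, and the same holds for $h_s$. Subtracting these projections gives $\kappa_m\ge\E[u(N_1)v(N_2)]$. Hence $\kappa_m=\Theta$.

\subsection{The three regimes}

If $\alpha\le1$, then $m=0$ and \eqref{eq:mc} follows. If $\alpha>1$, the mean-zero functions split orthogonally into the linear forms and $\Pol_1^\perp$. The operator $P$ respects this splitting and has norm $s_1$ on linear forms. Thus
\begin{equation}
\mc(X,Y)=\max\{s_1,\kappa_1\}.
\label{eq:split}
\end{equation}
For $1<\alpha\le2$ we have $m=1$, which proves the second case.

Now let $\alpha>2$. Consider the centered quadratic forms $x^\top Ux-\E[X^\top UX]$, with $U$ symmetric, and their analogues in $y$. By parity they are exactly the elements of $\Pol_2\cap\Pol_1^\perp$, so $P$ and $P^*$ preserve them. Let $\theta$ be the norm of $P$ on these forms. Clearly $\theta\le\kappa_1$.

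The function $K^n(|\cdot|^2-\E|X|^2)$ is a centered quadratic form of norm at most $C\theta^{2n}$. By \eqref{eq:iterate}, its homogeneous quadratic part is $\phi_{n,2}$. Taking that part is a fixed linear map on a finite-dimensional space, so $\|\phi_{n,2}\|\le C'\theta^{2n}$. Lemma~\ref{lem:contraction} with $m=1$ and $s=2$ gives $\kappa_1\le\theta$. Therefore $\kappa_1=\theta$, and the maximum in \eqref{eq:split} is attained by linear or quadratic forms.

It remains to compute $\theta$. Gaussian fourth moments give
\[
\E[N_1^\top UN_1\;N_2^\top VN_2]=\tr U\,\tr V+2\tr(UR^\top VR).
\]
Since $(\E W^{-1})^2/\E W^{-2}=1-2\varepsilon$,
\begin{align}
\Cov(X^\top UX,\,Y^\top VY)
&=2\,\E[W^{-2}]\Bigl\{\sum_{i,j\le\min(p,q)}s_is_jU_{ij}V_{ij}
+\varepsilon\tr U\,\tr V\Bigr\},\label{eq:quadcov}\\
\Var(X^\top UX)&=2\,\E[W^{-2}]\bigl\{\tr U^2+\varepsilon(\tr U)^2\bigr\},\nonumber
\end{align}
and likewise for $Y$. Diagonal and off-diagonal entries decouple in these expressions. The off-diagonal parts have correlation at most $s_1^2\le s_1$. On the diagonal parts, the variance forms are $I_p+\varepsilon J_{pp}$ and $I_q+\varepsilon J_{qq}$, and the covariance form is $R\circ R+\varepsilon J_{qp}$. Their largest correlation is $Q_\alpha(R)$. With \eqref{eq:split}, this proves Theorem~\ref{thm:student}.\qed

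\section{Proofs for the Decoded Allocation}
\label{app:decoded}

\subsection{Proof of Proposition~\ref{prop:replica}}

For a vector-valued decoder, $\eta$ is a weighted average of the shares of its nonconstant components. It is enough to consider scalar $f$. Conditional independence gives
\[
\Uepi(f)=\Cov(f(\bm z),f(\bm z')).
\]
The operator $f\mapsto\E[f(\bm z')\mid\bm z]$ is thus self-adjoint and positive semidefinite, and $\eta$ is its Rayleigh quotient on mean-zero functions. Hence $\sup_f\eta(f)=\mc(\bm z,\bm z')$.

The Cs\'aki--Fischer identity states that $\mc((X_k)_k,(Y_k)_k)=\max_k\mc(X_k,Y_k)$ for finitely many independent pairs $(X_k,Y_k)$; see \citep[Theorem~1]{witsenhausen} or \citep[Theorem~2.2]{changchen}. It applies to the pairs $(z_k,z_k')$.

For one coordinate, $\sigma^2(1+1/\nu)=2c/W$ with $W\sim\chi^2_{2\alpha}$. With independent standard normals $\xi_0,\xi_1,\xi_2$, we can write
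\[
(z-\gamma,\;z'-\gamma)=\sqrt{\frac{2c}W}\,
\bigl(\sqrt r\,\xi_0+\sqrt{1-r}\,\xi_1,\;\sqrt r\,\xi_0+\sqrt{1-r}\,\xi_2\bigr).
\]
Up to scale, this is \eqref{eq:student} with $R=r$.\qed

\subsection{Proof of \eqref{eq:hyper} and Theorem~\ref{thm:decoded}}

On $\R$, the homogeneous functions of degree $\alpha$ are spanned by $|x|^\alpha$ and $\operatorname{sgn}(x)|x|^\alpha$. These are orthogonal and have equal norms. In this basis the numerator of \eqref{eq:Theta} is diagonal by parity, and the even entry dominates the odd one in absolute value. This proves the first equality in \eqref{eq:hyper}.

For the second, let $N$ be standard normal and differentiate $\E|\sqrt tN|^\alpha=t^{\alpha/2}\E|N|^\alpha$ exactly $j$ times at $t=1$. The heat equation gives the Hermite coefficients
\[
\E[|N|^\alpha\mathrm{He}_{2j}(N)]=(-2)^j(-\alpha/2)_j\,\E|N|^\alpha,
\]
where $(a)_j$ is the rising factorial. Mehler's formula then gives
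\[
\E|N_1N_2|^\alpha=(\E|N|^\alpha)^2\sum_{j\ge0}\frac{(-\alpha/2)_j^2}{(1/2)_j\,j!}\,r^{2j}.
\]
Together with $\E|N|^a=2^{a/2}\Gamma(\frac{a+1}2)/\sqrt\pi$, this is \eqref{eq:hyper}. The coefficients are nonnegative, so $\Theta_\alpha$ and $\Lambda(\alpha,\cdot)$ are increasing on $[0,1)$.

For $p=q=1$,
\[
Q_\alpha(r)=\frac{r^2+\varepsilon}{1+\varepsilon}=r^2+\frac{1-r^2}{2\alpha-1},
\]
which equals $\Theta_2(r)$ at $\alpha=2$. Theorem~\ref{thm:student} and Proposition~\ref{prop:replica} now give \eqref{eq:sharp}. For $\alpha>2$ we have $\eta(z)=r$, and $\eta((z-\gamma)^2)=Q_\alpha(r)$ by \eqref{eq:quadcov}.

Bounded smooth functions are dense in $L^2$, so their shares approach the supremum. They also approach zero. Indeed, as $t\to\infty$, the conditional mean $e^{-t^2\sigma_1^2/2}\cos(t\mu_1)$ of $\cos(tz_1)$ tends to zero in $L^2$, while $\Var\cos(tz_1)\to1/2$. Two functions with different shares are linearly independent modulo constants, so $\eta$ is defined and continuous on the segment joining them. The intermediate value theorem completes the proof.\qed

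\subsection{Proof of Corollary~\ref{cor:threshold}}

We have $\Amp=\nu\Lambda/(1-\Lambda)$. The branch $\Lambda=r$ contributes $1$. The quadratic branch contributes
\[
\nu\,\frac{r^2+\varepsilon}{1-r^2}
=\frac{1+\varepsilon(1+\nu)^2}{2+\nu}
=1+\frac{(1+\nu)(\nu+3-2\alpha)}{(2+\nu)(2\alpha-2)}.
\]
The larger of the two is \eqref{eq:amp}. The left side of \eqref{eq:section} increases in $\nu$, and evaluating it at $\nu=2\alpha-3$ gives \eqref{eq:Tthreshold}.\qed

\subsection{Proof of Corollary~\ref{cor:ceiling}}

At each fixed $\alpha$, the score $T$ takes every positive value as $c$ varies. The canonical value of $r$ therefore ranges over $(0,r_*)$. By monotonicity and continuity in $r$, it remains to take the supremum of $\Lambda(\alpha,r_*)$ over each range of $\alpha$.

As $\alpha\downarrow0$, the prefactor in \eqref{eq:hyper} tends to $1$, which gives the first case. For $\alpha\ge2$, the function $\Lambda$ is nonincreasing in $\alpha$, which gives the third. There, $(1+2r_*^2)/3\le r_*$ if and only if $r_*\ge1/2$, that is, $M_0\ge1$.

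For the second case, let $1<\alpha\le2$. Cauchy--Schwarz and the symmetry of $(N_1,N_2)$ give
\[
\E|N_1N_2|^\alpha\le\E\bigl[|N_1|^{2\alpha-1}|N_2|\bigr].
\]
Weighting by $|N_1|^{2\alpha}$, as in \eqref{eq:tilt}, turns this into
\[
\Theta_\alpha(r)\le\E\Bigl|r+\sqrt{1-r^2}\,\frac{\xi}{\sqrt{W_+}}\Bigr|,
\qquad W_+\sim\chi^2_{2\alpha+1}.
\]
The function $t\mapsto\E|r+t\xi|$ is even and convex, and $W_+$ increases stochastically with $\alpha$. The right side is therefore at most its value at $\alpha=1$, which is $\Theta_1(r)$. Moreover,
\[
r=\E[N_1N_2]<\E|N_1N_2|=\Theta_1(r)<1.
\]
Hence $\Lambda(\alpha,r)\le\Theta_1(r)$ for $1<\alpha\le2$, and then for all $\alpha>1$. Letting $\alpha\downarrow1$ shows that the bound is sharp.\qed

\section{Proofs for Stationary States}
\label{app:stationary}

\subsection{Two inequalities for convex losses}

Fix one coordinate and average $\ell$ over the others. The result is a convex function $\bar\ell$ of at most quadratic growth. Put $L(\gamma,\alpha,c)=\E\,\bar\ell(z)$. Differentiation under the Student density shows that $L$ is continuously differentiable for $\alpha>1$. Let $\psi$ be the digamma function.

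\begin{lemma}
\label{lem:convex}
We have $\partial_cL\ge0$ and $\partial_\alpha L+\psi'(\alpha)\,c\,\partial_cL\le0$.
\end{lemma}

\begin{proof}
The function $t\mapsto\bar\ell(\gamma+t)+\bar\ell(\gamma-t)$ is convex and nondecreasing on $[0,\infty)$. Hence $H(v)=\E\,\bar\ell(\gamma+e^{v/2}N)$, with $N$ standard normal, is convex and nondecreasing on $\R$. If $G_\alpha$ is a gamma variable of shape $\alpha$ and unit scale, then
\[
L=\E\,H(\log c-\log G_\alpha).
\]
This proves the first inequality.

For $\delta>0$, the variable $G_\alpha$ has the law of $G_{\alpha+\delta}D$, where $D\sim\operatorname{Beta}(\alpha,\delta)$ is independent and $-\E\log D=\psi(\alpha+\delta)-\psi(\alpha)$. Jensen's inequality in $\log D$ gives
\[
L(\gamma,\alpha,c)\ge L\bigl(\gamma,\;\alpha+\delta,\;c\,e^{\psi(\alpha+\delta)-\psi(\alpha)}\bigr).
\]
Taking the right derivative at $\delta=0$ proves the second inequality.
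\end{proof}

\subsection{Proof of Theorem~\ref{thm:stationary}}

Put $\bar\beta=\beta_0+\nu_0(\gamma-\gamma_0)^2/2$. Up to an additive constant, the KL divergence from $\NIG(\gamma,\nu,\alpha,\beta)$ to $p_0$ is \citep[Appendix~B]{wang}
\[
F=\alpha_0\log\beta-\log\Gamma(\alpha)+(\alpha-\alpha_0)\psi(\alpha)-\alpha
+\frac{\alpha\bar\beta}\beta+\frac12\Bigl(\log\nu+\frac{\nu_0}\nu\Bigr).
\]
The value $\nu_\can$ is an interior minimizer at each fixed quotient state. By the chain rule, a stationary point of $\mathcal J_3$ therefore lifts to a stationary point of $L+\lambda F$ in the coordinates $(\gamma,\alpha,c,\nu)$, with $\nu=\nu_\can$. The lifted point is then also stationary in the coordinates $(\gamma,\nu,\alpha,\beta)$.

Let $\tau=c\,\partial_cL/\lambda$. Using $c=\beta(1+1/\nu)$, the equations for $\beta$, $\nu$ and $\alpha$ are, respectively,
\[
\frac{\alpha\bar\beta}\beta=\alpha_0+\tau,\qquad
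\nu-\nu_0=\frac{2\tau\nu}{1+\nu},\qquad
(\alpha-\alpha_0)\psi'(\alpha)-1+\frac{\bar\beta}\beta=-\frac{\partial_\alpha L}\lambda.
\]
Substituting the first into the third gives
\[
(\alpha-\alpha_0-\tau)\Bigl(\psi'(\alpha)-\frac1\alpha\Bigr)
=-\frac1\lambda\bigl(\partial_\alpha L+\psi'(\alpha)\,c\,\partial_cL\bigr).
\]
Now $\psi'(\alpha)=\sum_{j\ge0}(\alpha+j)^{-2}>1/\alpha$. Lemma~\ref{lem:convex} therefore yields $\alpha-\alpha_0\ge\tau\ge0$. The equation for $\nu$ gives $0\le\nu-\nu_0\le2\tau$. This proves \eqref{eq:cone}, and in particular $\alpha\ge2$.

Put $t=\nu-\nu_0\ge0$ and $\Delta=(\nu_0+3-2\alpha_0)_+$. By \eqref{eq:cone}, we have $(\nu+3-2\alpha)_+\le\Delta$ and $2\alpha-2\ge2\alpha_0-2+t$. Thus \eqref{eq:amp} gives
\[
\Amp(\alpha,\nu)-1\le\frac{\Delta}{2+\nu_0+t}\cdot\frac{1+\nu_0+t}{2\alpha_0-2+t}.
\]
If $\Delta=0$, the right side vanishes. If $\Delta>0$, then $1+\nu_0>2\alpha_0-2$, so both factors decrease in $t$. At $t=0$ their product is $\Amp(\alpha_0,\nu_0)-1$. This proves \eqref{eq:ampmono}.\qed

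\subsection{Proof of Corollary~\ref{cor:gauge}}

We have $\rho_0=2c_0/(1+\nu_0)$ and $\Var_{p_0}(z)=c_0/(\alpha_0-1)$. Condition (a) is therefore equivalent to $\nu_0\le2\alpha_0-3$, that is, to $\Amp(\alpha_0,\nu_0)=1$.

If (a) holds, Theorem~\ref{thm:stationary} gives $\Lambda(\alpha_k,r_k)=r_k$ for every $k$. By Theorem~\ref{thm:decoded}, the largest decoded ratio is $\max_k1/\nu_{\can,k}=g(\max_kT_k)$. By \eqref{eq:cone}, it is at most $1/\nu_0$.

If (a) fails, take a constant loss. The state with every coordinate equal to the prior is canonical and minimizes $\mathcal J_3$. There $g(\max_kT_k)=1/\nu_0$, while the largest decoded ratio is $\Amp(\alpha_0,\nu_0)/\nu_0>1/\nu_0$. So (b) fails.\qed

\end{document}
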